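\documentclass[11pt]{article}
\usepackage{times,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Sample Complexity of Level-Robust Covariance Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed to certify that an apparent change in covariance is not the work of outliers. A test must accept every mixture $(1-\eps)\normal(0,I)+\eps B$ on $\R^d$, and must reject every uncontaminated $\normal(0,\Sigma)$ with $\|\Sigma-I\|_F\ge\gamma$. Without outliers the sample complexity is $\Theta(d)$. Diakonikolas and Kane showed that it becomes $\Theta(d^2)$ when the outliers contaminate the alternative.

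We prove that when they contaminate the null, it is $\Theta(d^{4/3})$ for all fixed $\eps$ and $\gamma$ for which the task is possible. For $20\eps\le\gamma\le1$ and large $d$, it is $d^{4/3}\eps^{2/3}/\gamma^{8/3}$ up to absolute constants. If $\Sigma-I$ has small spectral norm, the task is possible for every $\eps<1$, and the exponent of $d$ climbs through $4/3,\,8/5,\,12/7,\dots$ as $\eps$ crosses an explicit sequence of thresholds. Our tests run in polynomial time, and our lower bounds are information-theoretic. An adaptive adversary forces $\Omega(d^2)$ samples, so the two contamination models are polynomially separated at a constant contamination rate.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

\paragraph{Testing a Covariance Matrix}
Given samples from $\normal(0,\Sigma)$ on $\R^d$, one can tell $\Sigma=I$ from $\|\Sigma-I\|_F\ge\gamma$ using $\Theta(d)$ samples when $\gamma$ is constant~\cite{CM13}. Estimating $\Sigma$ to this accuracy takes $\Theta(d^2)$. In Huber's model~\cite{Hub64}, each sample is replaced with probability $\eps$ by a draw from an unknown distribution $B$. For $\eps\ll\gamma$, estimation still takes $\Theta(d^2)$ samples~\cite{DKKLMS16}. Diakonikolas and Kane~\cite{DK21} proved that testing then needs $\Omega(d^2)$ as well, following a similar result for the mean~\cite{DKS17}.

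\paragraph{Robust Level and Robust Power}
Outliers can damage a test in two ways. They can hide a real effect, which destroys its power, or forge a nonexistent one, which destroys its level. Classical robust statistics treats these failures separately~\cite{HSP90}. The theorem of~\cite{DK21} concerns only the first: its null is exactly $\normal(0,I)$, and all of its outliers are spent on masking the alternative.

A scientist who reports a discovery is mainly worried about the second. She needs a rejection to be trustworthy whatever the outliers are. She may be content with a test that is guaranteed to find the effect only when the data are clean.

\paragraph{This Work}
Call a test \emph{level-robust} if it rejects every $(1-\eps)\normal(0,I)+\eps B$ with probability at most $1/3$, and rejects every $\normal(0,\Sigma)$ with $\|\Sigma-I\|_F\ge\gamma$ with probability at least $2/3$. Let $n^*$ be the least number of i.i.d.\ samples used by such a test. The results above give $\Omega(d)\le n^*\le O(d^2)$ for $\eps\ll\gamma$, and we know of no better bound on either side.

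\begin{question}
Does a robust level come for free, or does it cost as many samples as estimating the covariance?
\end{question}

We show that neither is the case.

\subsection{Our Results and Techniques}

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma\le(1-\eps)^{-2}-1$, there is no level-robust test.
\item[(b)] Otherwise $n^*=\Theta(d^{4/3})$.
\item[(c)] If $20\eps\le\gamma\le1$ and $d\ge d_0(\eps,\gamma)$, then $n^*$ is within absolute constant factors of $d^{4/3}\eps^{2/3}/\gamma^{8/3}$.
\end{enumerate}
\end{theorem}

The obstruction in (a) is a single large eigenvalue. Let $n^*_\eta$ be the sample complexity when the alternative also satisfies $\|\Sigma-I\|_2\le\eta$, as the hard instances of~\cite{DK21} do. For $G\sim\normal(0,1)$ and $s>0$, define
\[
\kappa_j(s)=\min\left\{\frac{\E f(G+s)^2}{\E f(G)^2}: f\ne0\text{ a polynomial of degree at most }j\right\}.
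\]
These numbers decrease strictly from $\kappa_0(s)=1$ to $0$ (Lemma~\ref{lem:kappa}).

\begin{theorem}\label{thm:stairs}
Fix $\eps\in(0,1)$, $\gamma>0$ and $j\ge1$ with $\kappa_j(\gamma/\sqrt2)<1-\eps<\kappa_{j-1}(\gamma/\sqrt2)$. For every sufficiently small fixed $\eta>0$,
\[
n^*_\eta=\Theta\big(d^{4j/(2j+1)}\big).
\]
\end{theorem}

The first step, $j=1$, is the range $\gamma>\sqrt2\,\eps/\sqrt{1-\eps}$. Even if $99\%$ of the data may be outliers, polynomially fewer than $d^2$ samples suffice. The saving depends on the outliers being drawn independently of the clean sample.

\begin{theorem}\label{thm:adaptive}
Fix $\eps,\gamma,\eta>0$. Suppose the level must hold against an adversary who inspects $n$ samples from $\normal(0,I)$ and replaces up to $\eps n$ of them. Then $n=\Omega(d^2)$ is necessary, even if the alternative satisfies $\|\Sigma-I\|_2\le\eta$.
\end{theorem}

Adaptive and oblivious adversaries are equivalent up to polynomial factors~\cite{BV24}. They were separated for mean testing in~\cite{CHLLN23}, in a regime where $\eps\to0$. Theorems~\ref{thm:main} and~\ref{thm:adaptive} give a polynomial separation with $\eps$ fixed.

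\paragraph{Proof Overview and Comparison to Prior Work}
Let $A=\Sigma-I$, $g_A(x)=(x^TAx-\tr A)/2$ and $s=\|A\|_F/\sqrt2$. When $\|A\|_2$ is small, $g_A(x)/s$ is close to $G$ under $\normal(0,I)$ and to $G+s$ under $\normal(0,\Sigma)$. Contamination cannot shrink the expectation of a nonnegative function by more than the factor $1-\eps$. So if $\kappa_j(s)<1-\eps$, a polynomial of degree $k=2j$ in $g_A$ refutes the null. Detecting domination of measures through moment matrices is a classical idea; see~\cite{Las16}.

With $n\ll d^2$ samples we cannot learn $A$. We can, however, estimate each value $g_A(x)$ without bias and with variance about $d^2/n$. A product of $k$ independent estimates, averaged over $n$ points, has variance about $(d^2/n)^k/n$. This is small once $n\gg d^{2k/(k+1)}$. Kong and Valiant~\cite{KV18} obtain sublinear sample sizes from unbiased estimators in a similar way. Our difficulty is that an arbitrary $B$ can invalidate the variance calculation. The tester therefore certifies a variance bound from the data, in the spirit of testable learning~\cite{RV23}.

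For $k=2$ our statistic is a covariance analogue of the Sum+Variance mean tester of~\cite{CHLLN23}. That tester contributes a term $d^{2/3}\eps^{2/3}/\alpha^{8/3}$ to their bound, where $\alpha$ is the separation. In their problem both hypotheses are contaminated, and for fixed $\eps$ this term is dominated by one linear in $d$. An exponent $2/3$ also arises in distribution-robust halfspace testing~\cite{CFHS26}.

For the lower bounds, the second moment computation of~\cite{DK21} does not apply. Our sample sizes exceed $d$, so both of the ensembles we compare are easy to tell from $\normal(0,I)$. We instead let half of the coordinates depend on the other half through a Gaussian matrix. Conditioned on the first half, the alternative ensemble is exactly Gaussian, and we use it as the reference measure. For $j=1$ the outliers are Gaussian, and we apply the determinant formula of~\cite{DK21} to $n\times n$ covariance matrices across samples. For $j\ge2$ we match $2j-1$ moments using the smoothed quadrature device of~\cite{DKS17}. Conditioning creates negative correlations between the samples, and we remove them by shifting the samples in an imaginary direction.

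\section{Proofs of the Main Results}

\subsection{Notation and Basic Facts}

Write $\beta=1-\eps$, $P=\normal(0,I)$ and $Q_A=\normal(0,I+A)$. A distribution $Z$ is \emph{null} if $Z\ge\beta P$. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. Asymptotic notation refers to $d\to\infty$ with the other parameters fixed, and ``w.h.p.'' means with probability $1-o(1)$. Besides the usual scalar concentration inequalities, we use three facts.

\begin{fact}[Hypercontractivity~\cite{Jan97}]\label{fact:hyper}
A polynomial $f$ of degree $m$ in a Gaussian vector satisfies $\|f\|_{L^r}\le(r-1)^{m/2}\|f\|_{L^2}$ for $r\ge2$. If $m=2$, then $\Pr[|f|>t\|f\|_{L^2}]\le Ce^{-ct}$ for absolute constants $C,c>0$.
\end{fact}

\begin{fact}[Matrix Chernoff~\cite{Tro12}]\label{fact:chernoff}
If $z_1,\dots,z_n\in\R^D$ are i.i.d.\ with $|z_i|^2\le L$, then $\|\sum_iz_iz_i^T\|_2=O(n\|\E z_1z_1^T\|_2+L\log D)$ with probability at least $1-1/D$.
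\end{fact}

\begin{fact}[\cite{DK21}]\label{fact:det}
If $D_1,D_2$ are symmetric with spectral norms less than $1$, then $\int dQ_{D_1}dQ_{D_2}/dP=\det(I-D_1D_2)^{-1/2}$.
\end{fact}

\begin{lemma}\label{lem:kappa}
For $s>0$, $\kappa_j(s)$ is continuous in $s$, strictly decreasing in $j$, and tends to $0$ as $j\to\infty$. Moreover, $\kappa_1(s)<\beta$ if and only if $s>\eps/\sqrt{1-\eps}$.
\end{lemma}
\begin{proof}
Shifting and reflecting $f$ shows that $1/\kappa_j(s)$ is the maximum of the ratio that defines $\kappa_j(s)$. It is thus the top eigenvalue of $(\E h_a(G+s)h_b(G+s))_{0\le a,b\le j}$, where the $h_a$ are the orthonormal Hermite polynomials. The identity $\mathrm{He}_a(t+s)=\sum_l\binom al s^{a-l}\mathrm{He}_l(t)$ shows that all entries are positive and that the last diagonal entry is at least $1+js^2$. With the Perron--Frobenius theorem, this gives the first three claims. Finally, $\kappa_1(s)<\beta$ means that $\left(\begin{smallmatrix}\eps&s\\ s&\eps+s^2\end{smallmatrix}\right)$ has negative determinant.
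\end{proof}

Let $\phi(x)=(xx^T-I)/\sqrt2$ and $K(x,y)=\langle\phi(x),\phi(y)\rangle$. Then $\E_{y\sim Q_A}K(x,y)=g_A(x)$. The operator $M_A=\E_{Q_A}[\phi\otimes\phi]$ on symmetric matrices has quadratic form $T\mapsto\tr((T(I+A))^2)+\langle A,T\rangle^2/2$. Hence
\begin{equation}\label{eq:M}
\|M_A\|_2\le2(1+\|A\|_F)^2.
\end{equation}

\subsection{A Tester That Certifies Its Own Variance}

All of our upper bounds follow from the next proposition.

\begin{proposition}\label{prop:test}
For every even $k\ge2$, $R\ge1$ and $\alpha\in(0,1)$ there is a constant $C_0=C_0(k,R,\alpha)$ with the following property. Fix $\eps\in(0,1)$, $\Delta>0$ and a nonnegative monic polynomial $q(t)=\sum_{l\le k}q_lt^l$ of degree $k$. Let $n=\lceil(C_0d^{2k}/\Delta^2)^{1/(k+1)}\rceil$. For all large $d$ and every measurable $w:\R^d\to[0,1]$, there is a test using $(k+2)n$ samples that
\begin{enumerate}
\item[(i)] rejects each null distribution with probability at most $\alpha$, and
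\item[(ii)] rejects $Q_A$ with probability at least $1-\alpha$ whenever $\|A\|_F\le R$ and
\[
\Gap(A):=\beta\,\E_P[w\,q(g_A)]-\E_{Q_A}[w\,q(g_A)]\ge\Delta.
\]
\end{enumerate}
\end{proposition}

Let $Z$ be the input distribution. Put $\ell=\log d$, $b=d\ell^2$ and $\tau=d^2/n$. Then $\tau=\Theta(d^{2/(k+1)})$ and $\tau^k/n\le\Delta^2/C_0$. Define
\[
\bar K(x,y)=K(x,y)\,\one\{|K(x,y)|\le b,\ |y|^2\le2d\},\qquad g(x)=\E_{y\sim Z}\bar K(x,y).
\]

The truncation has little effect on Gaussian $x$. Let $x\sim Q_{A'}$ with $\|A'\|_F\le R$. For fixed $y$ with $|y|^2\le2d$, the quadratic $K(x,y)$ has $L^2$ norm $O(d)$ by~\eqref{eq:M}. It therefore exceeds $b$ in absolute value with probability $e^{-\Omega(\ell^2)}$. Consider the quadratic polynomial $g_0(x)=\E_{y\sim Z}[K(x,y)\one\{|y|^2\le2d\}]$. For every fixed $r$ and uniformly in $Z$,
\begin{equation}\label{eq:trunc}
\|g-g_0\|_{L^r(Q_{A'})}=o(1).
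\end{equation}
If $Z=Q_A$ with $\|A\|_F\le R$, then $\Pr[|y|^2>2d]=e^{-\Omega(d)}$, so~\eqref{eq:trunc} also holds with $g_A$ in place of $g_0$.

\begin{definition}[Estimation Subroutine]
The input consists of points $x_1,\dots,x_n$ and weights $w_i\in[0,1]$. Draw $k+1$ independent batches of $n$ samples from $Z$, and set $\mathbf k(y)=(\bar K(x_i,y))_{i\le n}$. For $a\le k$, let $\hat g^{(a)}$ be the average of $\mathbf k(y)$ over batch $a$. Let $\hat\Gamma$ be the average of $\mathbf k(y)\mathbf k(y)^T$ over the last batch. Output
\[
\hat S=\frac1n\sum_{i=1}^nw_i\sum_{l=0}^kq_l\prod_{a=1}^l\hat g^{(a)}_i.
\]
The run \emph{passes} if, for the constant $C_1$ of Lemma~\ref{lem:pass},
\begin{equation}\label{eq:checks}
\|\hat g^{(1)}\|_\infty\le\sqrt\tau\,\ell^3,\qquad\max_i\hat\Gamma_{ii}\le C_1d^2,\qquad\|\hat\Gamma\|_F\le C_1d^2\sqrt n,\qquad\|\hat\Gamma\|_2\le d^2\ell^6.
\end{equation}
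\end{definition}

For fixed points, write $g_i=g(x_i)$ and $\Gamma=\E\hat\Gamma$. The output is an unbiased estimate of $S=\frac1n\sum_iw_iq(g_i)$. By Hoeffding's inequality, w.h.p.
\begin{equation}\label{eq:hoeff}
\max_i|\hat g^{(1)}_i-g_i|\le\sqrt\tau\,\ell^3/2,\qquad\max_i|\hat\Gamma_{ii}-\Gamma_{ii}|\le b^2\ell/\sqrt n=o(d^2).
\end{equation}

We first show that Gaussian data pass.

\begin{lemma}\label{lem:pass}
There is $C_1=C_1(R,\alpha)$ such that the following holds. If $Z=Q_A$ and the points are i.i.d.\ from $Q_{A'}$, where $\|A\|_F,\|A'\|_F\le R$, then the run passes with probability at least $1-\alpha/12-o(1)$.
\end{lemma}
\begin{proof}
W.h.p.\ all points have squared norm at most $2d$ and no kernel value is truncated. By~\eqref{eq:trunc}, every fixed moment of $g(x_i)$ is bounded, so $\max_i|g_i|\le\sqrt\tau$ w.h.p. Also $\Gamma_{ii}\le\|M_A\|_2\|\phi(x_i)\|_F^2\le6(1+R)^2d^2$. Together with~\eqref{eq:hoeff}, this gives the first two checks.

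Without truncation, $\|\hat\Gamma\|_F^2$ is $n^{-2}$ times a sum of $n^4$ products $K(x,y)K(x',y)K(x,y')K(x',y')$. A product over four distinct samples has mean $\tr((M_AM_{A'})^2)=O(d^2)$. There are at most $2n^3$ other products. Each has mean at most $\E K^4=O(d^4)$, by Fact~\ref{fact:hyper} and $\E K^2=\tr(M_AM_{A'})$. Thus $\E\|\hat\Gamma\|_F^2=O(n^2d^2+nd^4)=O(nd^4)$, with a constant depending only on $R$. Markov's inequality gives the third check.

Fact~\ref{fact:chernoff}, applied to $\phi(x_i)\one\{|x_i|^2\le2d\}$, gives $\|\sum_i\phi(x_i)\otimes\phi(x_i)\|_2=O(d^2\ell)$ w.h.p. The vector $(K(x_i,y))_i$ then has a second moment matrix of norm $O(d^2\ell)$. Replace this vector by zero whenever one of its entries is truncated, and apply Fact~\ref{fact:chernoff} with $L=nb^2$. We obtain $\|\hat\Gamma\|_2=O(d^2\ell^5)$ w.h.p.
\end{proof}

Next we show that a passing run is accurate, with no assumption on the data.

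\begin{lemma}\label{lem:accurate}
Let $C_0$ be large enough in terms of $k,C_1,\alpha$. For every $Z$ and all points and weights, the probability that the run passes and $|\hat S-S|>\Delta/10+o(1)(1+S)$ is at most $\alpha/6+o(1)$. The $o(1)$ terms are uniform.
\end{lemma}
\begin{proof}
If $0\preceq T\preceq I$, then $\langle\hat\Gamma,T\rangle$ is an average of $n$ i.i.d.\ variables in $[0,nb^2]$. The multiplicative Chernoff bound gives $\langle\Gamma,T\rangle\le2\langle\hat\Gamma,T\rangle+b^2\ell$ w.h.p. Apply this to $T=\Gamma/\|\Gamma\|_F$ and to the projection onto a top eigenvector of $\Gamma$, and recall~\eqref{eq:hoeff}. It follows that the run passes with probability $o(1)$ unless
\[
\max_ig_i^2\le3\tau\ell^6,\qquad\max_i\Gamma_{ii}\le2C_1d^2,\qquad\|\Gamma\|_F\le3C_1d^2\sqrt n,\qquad\|\Gamma\|_2\le3d^2\ell^6.
\]
These conditions are not random, and we may assume that they hold.

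Let $\Lambda$ be the covariance matrix of $\hat g^{(1)}$, so that $0\preceq\Lambda\preceq\Gamma/n$. The coefficient of $q_l$ in $\hat S$ has variance $\sum_{r=1}^l\binom lrV_{l,r}$, where
\[
V_{l,r}=\frac1{n^2}\sum_{i,i'}w_iw_{i'}(g_ig_{i'})^{l-r}\Lambda_{ii'}^r.
\]
The leading term satisfies
\[
V_{k,k}\le n^{-2}(2C_1\tau)^{k-2}\|\Lambda\|_F^2\le(3C_1)^k\tau^k/n\le(3C_1)^k\Delta^2/C_0.
\]
Now let $r<k$. The $r$th entrywise power of $\Lambda$ has spectral norm at most $\|\Lambda\|_2^r$. Also $|t|^m=O(1+q(t))$ for $m\le k$, and $2(l-r)\le k+2(k/2-r)$. Therefore
\[
V_{l,r}\le\frac{(3\tau\ell^6)^r}{n}\cdot\frac1n\sum_iw_ig_i^{2(l-r)}=O\!\left(\frac{(3\tau\ell^6)^{\max(r,k/2)}}n\right)(1+S)=o(1)(1+S).
\]
The last step uses $\max(r,k/2)\le k-1$ and $\tau^k=O(n)$. Since $q_k=1$, Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Run the subroutine three times, with the same batches:
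\begin{enumerate}
\item on $n$ fresh samples from $Z$, with weights $w(x_i)$;
\item on $n$ simulated samples from $P$, with weights $w(x_i)$;
\item on $n$ simulated samples from $P$, with weights $1$.
\end{enumerate}
Call the outputs $\hat S_1,\hat S_2,\hat S_3$ and their targets $S_1,S_2,S_3$. Let $L$ be a constant with $L\ge\Delta+\E_Pq(g_A)$ for all $d$ and all $\|A\|_F\le R$. Reject if all runs pass, $\hat S_3\le L$, and $\hat S_1\le\beta\hat S_2-\Delta/2$.

Suppose $Z$ is null, and let $\mu=\E_Pq(g)$. By~\eqref{eq:trunc} and Fact~\ref{fact:hyper}, $\E_Pq(g)^2=O((1+\mu)^2)$. Since $q\ge0$, discarding the outliers can only decrease $S_1$. Chebyshev's inequality now shows that w.h.p.
\[
S_3\ge\mu-o(1+\mu),\qquad|S_2-\E_P[wq(g)]|=o(1+\mu),\qquad S_1\ge\beta\,\E_P[wq(g)]-o(1+\mu).
\]
Exclude the three events in Lemma~\ref{lem:accurate}. If all runs pass and $\hat S_3\le L$, then $\mu=O(1)$, and so $\hat S_1\ge\beta\hat S_2-\Delta/5-o(1)$. The test does not reject, which proves (i).

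Suppose $Z=Q_A$ as in (ii). By~\eqref{eq:trunc}, w.h.p.\ $S_1,S_2,S_3$ are within $o(1)$ of $\E_{Q_A}[wq(g_A)]$, $\E_P[wq(g_A)]$ and $\E_Pq(g_A)$. By Lemmas~\ref{lem:pass} and~\ref{lem:accurate}, the test rejects with probability at least $1-3\alpha/4-o(1)$.
\end{proof}

\subsection{Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:stairs}}

We first reduce to $\|A\|_F=\gamma+o(1)$. Let $\hat\Sigma_1,\hat\Sigma_2$ be the empirical second moment matrices of two batches of $m=\lceil d^{5/4}\rceil$ samples. Under $Q_A$ with $\|A\|_F\ge\gamma$, the statistic $Y=\langle\hat\Sigma_1-I,\hat\Sigma_2-I\rangle$ has mean $\|A\|_F^2$. Its variance is at most
\[
4\|I+A\|_2^2\|A\|_F^2/m+4\|I+A\|_F^4/m^2=o(\|A\|_F^4).
\]
Put $t=\gamma/\sqrt{\max(Y,\gamma^2)}$. Replace each later sample $x$ by $\sqrt t\,x+\sqrt{1-t}\,\xi$, with a fresh $\xi\sim P$. This map fixes $P$, so it sends null distributions to null distributions for every value of $t$. It sends $Q_A$ to $Q_{tA}$, and $\|tA\|_F=\gamma+o(1)$ w.h.p.

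Let $s=\gamma/\sqrt2$. If $A$ has eigenvalues $\lambda_i$, then $g_A$ is distributed as
\begin{equation}\label{eq:law}
\tfrac12\sum_i\lambda_i(G_i^2-1)\ \text{ under }P,\qquad\tfrac12\sum_i\lambda_i\big((1+\lambda_i)G_i^2-1\big)\ \text{ under }Q_A,
\end{equation}
with independent standard normal $G_i$. Up to $o(1)$, the two means are $0$ and $s^2$. The first variance is $s^2$, and the second lies between $(1-\|A\|_2)_+^2s^2$ and $(1+\|A\|_2)^2s^2$.

\begin{proof}[Upper bound in Theorem~\ref{thm:stairs}]
Each cumulant of order at least $3$ in~\eqref{eq:law} is $O(\eta)$. So the first $2j$ moments of $g_A/s$ are within $O(\eta)+o(1)$ of those of $G$ under $P$, and of those of $G+s$ under $Q_A$. Choose $f$ of degree exactly $j$ with $\E f(G+s)^2<\beta\,\E f(G)^2$. Let $q(t)$ be the monic multiple of $f(t/s)^2$, and let $w=1$. For small $\eta$, $\Gap(A)$ is at least a positive constant. Apply Proposition~\ref{prop:test} with $k=2j$.
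\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:main}(c)]
Take $w=1$ and $q(t)=(t-a)^2$ with $a=s^2/\eps$. Up to $o(1)$,
\[
\Gap(A)\ge\beta(a^2+s^2)-(a-s^2)^2-(1+3\gamma)s^2=\frac{s^4}\eps-s^2(s^2+\eps+3\gamma)\ge0.6\,\frac{s^4}\eps.
\]
Here we used $s^2+\eps+3\gamma\le4\gamma$ and $s^2/\eps\ge10\gamma$. Apply Proposition~\ref{prop:test} with $k=R=2$, $\alpha=1/4$ and $\Delta=\gamma^4/(8\eps)$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:main}(b)]
Here $\beta>(1+\gamma)^{-1/2}$. Let $\eta>0$ be a small constant. From $m$ further samples compute $\hat\Sigma$, which under $Q_A$ is w.h.p.\ within $o(1)$ of $I+A$ in spectral norm. Both tests below are valid under the null for every value of $\hat\Sigma$.

Suppose $\hat\Sigma$ has a unit eigenvector $e$ with eigenvalue at most $1-\eta$. Under $Q_A$, the variance of $\langle e,x\rangle$ is at most $1-\eta/2$. For a large constant $T$, the event $|\langle e,x\rangle|\ge T$ then has probability at most $(\beta/2)\Pr[|G|\ge T]$. Under the null its probability is at least $\beta\Pr[|G|\ge T]$, so $O(1)$ fresh samples decide.

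Otherwise, let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues above $1+\eta$, and let $w(x)=\one\{|\Pi x|\le\eta\}$. Consider the alternative $Q_A$. On the range of $\Pi$, the matrix $\Pi A\Pi$ has eigenvalues $\lambda_1,\dots,\lambda_r\ge\eta/2$, so $r=O(\gamma^2/\eta^2)$. The matrix $F=\Pi^\perp A\Pi^\perp$ has $\|F\|_2\le2\eta$. Also $\|\Pi A\Pi^\perp\|_F\le\sqrt r\cdot o(1)$. Replacing $A$ by $\Pi A\Pi+F$ thus changes the expectations below by $o(1)$. We make this replacement and suppress $o(1)$ terms. With $\theta=\|F\|_F$, we have $\theta^2+\sum_i\lambda_i^2=\gamma^2$.

Take $q(t)=(t-a)^2$ with $a=\theta^2/2+s-\sum_i\lambda_i/2$. Where $w=1$, we have $g_A-a=g_F-\theta^2/2-s+O(\eta^2)$. Under both $P$ and $Q_A$, $g_F$ is independent of $\Pi x$. Hence
\begin{align*}
\E_P[wq(g_A)]&=\E_Pw\cdot\big((s+\theta^2/2)^2+\theta^2/2+O(\eta)\big),\\
\E_{Q_A}[wq(g_A)]&=\E_{Q_A}w\cdot\big(s^2+\theta^2/2+O(\eta)\big),
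\end{align*}
with constants depending only on $\gamma$. Comparing densities gives $\E_{Q_A}w\le e^{\eta^2/2}\prod_i(1+\lambda_i)^{-1/2}\,\E_Pw$. Since $\theta\le\gamma$ and $\lambda_i\le\gamma$,
\[
\left(\frac{(s+\theta^2/2)^2+\theta^2/2}{s^2+\theta^2/2}\right)^2\prod_i(1+\lambda_i)\ge\left(1+\frac{\theta^2}{2s}\right)^2\left(1+\frac{\sum_i\lambda_i^2}\gamma\right)\ge1+\gamma.
\]
So $\E_{Q_A}[wq(g_A)]\le((1+\gamma)^{-1/2}+O(\eta))\,\E_P[wq(g_A)]$. As $r$ is bounded, $\E_Pw$ is bounded below. For small $\eta$, it follows that $\Gap(A)\ge2\Delta$ for a constant $\Delta>0$.

The tester does not know $a$. However, $a$ lies in a fixed interval on which the gap is uniformly Lipschitz. Apply Proposition~\ref{prop:test} with $k=2$ at every point of a fine fixed grid, with $\alpha$ small enough for a union bound. Reject if any of these tests rejects.
\end{proof}

\subsection{Forging with Gaussian Outliers}

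For the lower bounds we may assume $d=2p$, by appending an independent standard normal coordinate when $d$ is odd. Write $x=(u,v)\in\R^p\times\R^p$. For a constant $s>0$, let $W$ be a $p\times p$ matrix of independent $\normal(0,\sigma^2)$ entries, where $\sigma=s/p$. W.h.p.\ $\|W\|_F=s+o(1)$ and $\|W\|_2\le3s/\sqrt p$.

In every distribution below, $u\sim\normal(0,I_p)$ regardless of $W$. Arrange $n$ samples as the rows of $n\times p$ matrices $U$ and $V$, where $p\le n\le p^2$. Let $J=UU^T-pI$. W.h.p.
\begin{equation}\label{eq:typical}
\|U\|_2^2\le9n,\qquad\max_{i,l}|J_{il}|\le\sqrt p\,\log p,\qquad\max_i\sum_lJ_{il}^2\le2np.
\end{equation}
It suffices to compare the laws of $V$ given $U$, uniformly over $U$ satisfying~\eqref{eq:typical}.

\begin{definition}[First Hard Family]
Let $s=\gamma$. For a constant $t$, let $Q_{t,W}$ be the Gaussian law in which $v=tWu+\sqrt{1-t^2\sigma^2p}\,\xi$, with $\xi\sim\normal(0,I_p)$. The alternative is $Q_{1,W}$, and the null is $(1-\eps)P+\eps\,Q_{1/\eps,W}$.
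\end{definition}

The alternative is $Q_A$ for $A=\left(\begin{smallmatrix}0&W^T\\ W&WW^T-\sigma^2pI\end{smallmatrix}\right)$. W.h.p.\ $\|A\|_F\ge\gamma$ and $\|A\|_2=o(1)$.

\begin{proposition}\label{prop:first}
Let $n=\lfloor\frac14p^{4/3}\eps^{2/3}\gamma^{-8/3}\rfloor$. Averaged over $W$, the laws of $n$ samples from the null and from the alternative have total variation distance at most $1/10+o(1)$.
\end{proposition}
\begin{proof}
Under the null, sample $i$ comes from $Q_{t_i,W}$, where the labels $t_i\in\{0,1/\eps\}$ are independent with mean $1$. Let $T=\mathrm{diag}(t)$. Given $U$ and $t$, the columns of $V$ are i.i.d.\ $\normal(0,I+\sigma^2TJT)$. Under the alternative they are i.i.d.\ $\normal(0,C)$, where $C=I+\sigma^2J$.

Put $E_t=\sigma^2(TJT-J)$ and $D_t=C^{-1/2}E_tC^{-1/2}$. By Fact~\ref{fact:det}, the second moment of the likelihood ratio under the alternative is
\[
\E_{t,t'}\det(I-D_tD_{t'})^{-p/2},
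\]
where $t'$ is an independent copy of $t$. By~\eqref{eq:typical}, each of the matrices $E_t$ and $C^{-1}-I$ has spectral norm $O(p^{-2/3})$, columns of squared norm $O(n/p^3)$, and squared Frobenius norm $O(p^{-1/3})$. In particular, $p\|D_tD_{t'}\|_F^2=o(1)$ uniformly. The second moment is therefore $(1+o(1))\E e^X$, where
\[
X=\frac p2\tr(C^{-1}E_tC^{-1}E_{t'}).
\]
We compare $X$ with $X_0=\frac p2\tr(E_tE_{t'})$.

Since $\E E_t=\sigma^2\Var(t_1)\,\mathrm{diag}(J)$, both $\E X$ and $\E X_0$ are $O(n\log^2p/p^2)=o(1)$. Changing $t_i$ changes $E_t$ by $e_iz^T+ze_i^T$, where $e_i$ is the $i$th basis vector and $|z|^2=O(n/p^3)$. This changes $X$ by $p\,z^TC^{-1}E_{t'}C^{-1}e_i=O(n/p^2)$. It changes $X-X_0$ by
\[
p\,z^T\big[(C^{-1}-I)E_{t'}+C^{-1}E_{t'}(C^{-1}-I)\big]e_i=O(p^{-2/3}n/p^2).
\]
The same bounds hold for $t_i'$. As $n^3/p^4=O(1)$, McDiarmid's inequality gives $\E e^{2X}=O(1)$, and also $X-X_0\to0$ in probability.

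Write $M_{il}=p\sigma^4J_{il}^2/2$ and $a_i=t_i-1$, so that $X_0=\sum_{i,l}M_{il}(t_it_l-1)(t_i't_l'-1)$. The diagonal terms sum to $o(1)$. For $i\ne l$, the factor multiplying $M_{il}$ equals $a_ia_i'+a_la_l'$ plus a bounded remainder. This remainder has mean zero over either of $(t_i,t_i')$ and $(t_l,t_l')$ when the other is fixed. The remainders thus contribute variance $O(\sum M_{il}^2)=o(1)$. We conclude that $X-Y\to0$ in probability, where
\[
Y=2\sum_ir_ia_ia_i',\qquad r_i=\sum_{l\ne i}M_{il}\le\gamma^4n/p^2.
\]
The summands of $Y$ are independent, centered and uniformly $o(1)$, and $\Var\,Y\le4\gamma^8n^3/(\eps^2p^4)\le1/16$. So $\E e^Y\le e^{1/32}+o(1)$ and $\E e^{2Y}=O(1)$. By uniform integrability, $\E e^X\le e^{1/32}+o(1)$. The total variation distance is at most $\frac12\sqrt{e^{1/32}-1}+o(1)$.
\end{proof}

\subsection{Forging More Moments}

In this subsection, $k=2j\ge4$ and $\beta<\kappa_{j-1}(s)$. We start with a one-dimensional construction.

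\begin{lemma}\label{lem:h}
There are $\iota\in(0,s/2)$ and a function $h$ with $h(t)\le Ce^{C|t|}$ such that $\E[h(G)G^r]=\E G^r$ for $0\le r<k$, and $h(t)\ge\beta e^{-at-a^2/2}$ for all $t$ and all $a$ with $|a-s|\le\iota$.
\end{lemma}
\begin{proof}
Let $h_0(t)=\beta\sup_{|a-s|\le\iota}e^{-at-a^2/2}$, and let $\mathcal M(f)=\E[f(G)(1-h_0(G))]$ for polynomials $f$. When $\iota=0$, we have $\mathcal M(f^2)=\E f(G)^2-\beta\,\E f(G-s)^2$. By hypothesis this is positive for all $f\ne0$ of degree less than $j$. By continuity, the same positivity holds for $\mathcal M_\delta(f)=\mathcal M(e^{-\delta\partial^2/2}f)$ when $\iota,\delta\in(0,1)$ are small.

Gauss quadrature gives a positive measure with $j$ atoms that represents $\mathcal M_\delta$ in degrees up to $2j-1$. Its convolution with $\normal(0,\delta)$ represents $\mathcal M$ in those degrees, and has a bounded density $h_1$ with respect to $\normal(0,1)$. Take $h=h_0+h_1$.
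\end{proof}

\begin{definition}[Second Hard Family]\label{def:second}
In the alternative, $v=Wu+\xi$ with $\xi\sim\normal(0,I_p)$. To define the null $Z_W$, put $a=|Wu|$ and $e=Wu/a$. If $|a-s|\le\iota$, multiply the conditional density of $v$ in the alternative by $h(\langle e,v\rangle-a)$. Otherwise let $v\sim\normal(0,I_p)$.
\end{definition}

The density of $\normal(0,I_p)$ with respect to $\normal(Wu,I_p)$ is $e^{-at-a^2/2}$, where $t=\langle e,v\rangle-a$. So $Z_W$ is indeed a null distribution. The alternative is $Q_A$ with $\|A\|_F\ge\sqrt2\,s-o(1)$ and $\|A\|_2=o(1)$ w.h.p.

Let $\psi(t)=\min(|t|^k,t^2)$. The next two lemmas will control the second moment.

\begin{lemma}\label{lem:exp}
Let $z$ be a Gaussian vector, not necessarily centered, and let $\Phi=\sum_i\psi(z_i)$. If $\E\Phi\to0$ and $\|\mathrm{Cov}(z)\|_2\to0$, then $\E e^{C\Phi}\to1$ for every fixed $C>0$.
\end{lemma}
\begin{proof}
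The function $\sqrt\psi$ is $(k/2)$-Lipschitz, and hence so is $z\mapsto\sqrt\Phi$. Apply Gaussian concentration to the bound $\Phi\le2\E\Phi+2(\sqrt\Phi-\E\sqrt\Phi)^2$.
\end{proof}

For $F$ of at most exponential growth on $\R^p$ and $\zeta\in\mathbb C^p$, define the entire function
\[
\hat F(\zeta)=(2\pi)^{-p/2}\int F(v)\,e^{-(v-\zeta)^T(v-\zeta)/2}\,dv.
\]

\begin{lemma}\label{lem:local}
Let $e,e'$ be unit vectors in a plane with orthonormal basis $o,o'$, and let $F(v)=h(\langle e,v\rangle-a)\,h(\langle e',v\rangle-a')$. For real vectors $y,\xi$, put
\[
\rho=\langle e,e'\rangle,\quad\mu=\langle e,y\rangle-a,\quad\mu'=\langle e',y\rangle-a',\quad\nu=\langle o,\xi\rangle,\quad\nu'=\langle o',\xi\rangle.
\]
Then, with $C$ depending only on $h$ and $k$,
\[
|\hat F(y+\mathrm i\xi)|\le\exp\big(C[\psi(\rho)+\psi(\mu)+\psi(\mu')+\psi(\nu)+\psi(\nu')]\big).
\]
\end{lemma}
\begin{proof}
The coordinates orthogonal to the plane integrate to $1$. Taking absolute values in the remaining integral gives
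\[
|\hat F(y+\mathrm i\xi)|\le C\exp\big((\nu^2+\nu'^2)/2+C|\mu|+C|\mu'|\big).
\]
This proves the claim when one of the five quantities exceeds a fixed small constant in absolute value.

Otherwise, put $z=\mu+\mathrm i\langle e,\xi\rangle$ and $z'=\mu'+\mathrm i\langle e',\xi\rangle$. Then $\hat F(y+\mathrm i\xi)$ equals
\[
\Psi(z,z',\rho)=\iint h(t)h(t')\,\varphi_\rho(t-z,t'-z')\,dt\,dt',
\]
where $\varphi_\rho$ is the bivariate standard normal density with correlation $\rho$. The function $\Psi$ is analytic near $0\in\mathbb C^3$. Since $\partial_\rho\varphi_\rho=\partial_t\partial_{t'}\varphi_\rho$, we have
\[
\partial_z^l\partial_{z'}^m\partial_\rho^r\Psi(0)=c_{l+r}c_{m+r},\qquad\text{where }c_l=\E[h(G)\mathrm{He}_l(G)].
\]
By Lemma~\ref{lem:h}, $c_0=1$ and $c_1=\dots=c_{k-1}=0$. Thus $\Psi=1+O((|z|+|z'|+|\rho|)^k)$, which gives the claim.
\end{proof}

\begin{proposition}\label{prop:second}
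Let $p\le n=o(p^{2k/(k+1)})$. Averaged over $W$, the laws of $n$ samples from the null and from the alternative of Definition~\ref{def:second} have total variation distance $o(1)$.
\end{proposition}
\begin{proof}
Fix $U$ satisfying~\eqref{eq:typical}. Put $\lambda=n/p^2$, $a_i=|Wu_i|$ and $e_i=Wu_i/a_i$. Let $\mathcal G$ be the set of $W$ with $\|W\|_2\le3s/\sqrt p$ and $|a_i-s|\le\iota$ for all $i$. It has probability $1-o(1)$.

All expectations below are under the joint law of $(W,V)$ in the alternative. The likelihood ratio of the null to the alternative is at least
\[
\mathcal L(V)=\E\Big[\one_{\mathcal G}(W)\prod_ih(\langle e_i,v_i\rangle-a_i)\ \Big|\ V\Big],
\]
and $\E\mathcal L=\Pr[\mathcal G]$. The total variation distance is at most $\E(1-\mathcal L)_+$, so it suffices to prove $\E\mathcal L^2\le1+o(1)$.

Let $W'$ be a copy of $W$ that is conditionally independent given $V$, and use primes for its associated quantities. Then
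\[
\E\mathcal L^2=\E\Big[\one_{\mathcal G}(W)\one_{\mathcal G}(W')\prod_iF_i(v_i)\Big],\qquad F_i(v)=h(\langle e_i,v\rangle-a_i)\,h(\langle e_i',v\rangle-a_i').
\]
The triple $(W,W',V)$ is jointly Gaussian. Given $(W,W')$, the density of $V$ is proportional to $f(V|W)f(V|W')/f(V)$, where $f$ denotes densities in the alternative. So the columns of $V$ are independent, with precision matrix $2I-(I+\sigma^2UU^T)^{-1}$. Their covariance is $I-H$, and the mean of $V$ is $\bar V$, where
\[
H=\sigma^2UU^T(I+2\sigma^2UU^T)^{-1},\qquad\bar V=(I-H)U(W+W')^T.
\]
Note that $\|H\|_2=O(\lambda)$ and $H_{ii}\le\sigma^2|u_i|^2=O(1/p)$.

For $0\preceq H\prec I$ and $\xi\sim\normal(0,H)$, the function $x\mapsto(2\pi)^{-n/2}\E e^{-(x-\mathrm i\xi)^T(x-\mathrm i\xi)/2}$ is the density of $\normal(0,I-H)$. This follows by diagonalizing $H$ and evaluating one-dimensional Gaussian integrals. Let $\Xi$ have $p$ independent $\normal(0,H)$ columns, and call its rows $\xi_i$. Fubini's theorem applies because $H\prec I$, and gives
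\[
\E\Big[\prod_iF_i(v_i)\ \Big|\ W,W'\Big]=\E_\Xi\prod_i\hat F_i(\bar v_i+\mathrm i\xi_i).
\]
Apply Lemma~\ref{lem:local} to each factor, and then H\"older's inequality. It remains to prove, for every fixed $C$ and each of the five vectors $z\in\{\rho,\mu,\mu',\nu,\nu'\}$ in $\R^n$, that
\begin{equation}\label{eq:goal}
\E\Big[\one_{\mathcal G}(W)\one_{\mathcal G}(W')\,e^{C\sum_i\psi(z_i)}\Big]\le1+o(1).
\end{equation}
In each case we reduce to a conditionally Gaussian vector with means $O(\lambda)$, variances $O(1/p)$, and covariance of spectral norm $O(\lambda)$. For such a vector,
\[
\E\sum_i\psi(z_i)=O(n\lambda^k+np^{-k/2})=o(1),
\]
because $n^{k+1}=o(p^{2k})$ and $k\ge4$. Lemma~\ref{lem:exp} then gives~\eqref{eq:goal}.

\emph{The vectors $\nu$ and $\nu'$.} Given $(W,W')$, the vector $\nu$ is centered Gaussian with covariance $(H_{il}\langle o_i,o_l\rangle)_{i,l}$. This matrix has diagonal entries $H_{ii}$ and norm at most $\|H\|_2$. The same holds for $\nu'$.

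\emph{The vectors $\mu$ and $\mu'$.} By symmetry it is enough to treat $\mu$. Condition on $W\in\mathcal G$. Then $W'$ is Gaussian with covariance at most $\sigma^2I$. Since $\mu_i=\E[\langle e_i,v_i\rangle-a_i\mid W,W']$, we have $\E[\mu_i\mid W]=0$. Up to a function of $W$, $\mu_i$ equals $\langle e_i,W'\tilde u_i\rangle$, where $\tilde u_i$ is row $i$ of
\[
(I-H)U=U\big(I-\sigma^2U^TU(I+2\sigma^2U^TU)^{-1}\big).
\]
Thus $|\tilde u_i|\le|u_i|$, and $\|\sum_ic_ie_i\tilde u_i^T\|_F\le\|U\|_2|c|$ for all $c\in\R^n$. The variances are at most $\sigma^2|u_i|^2=O(1/p)$, and the covariance has norm at most $\sigma^2\|U\|_2^2=O(\lambda)$.

\emph{The vector $\rho$.} If $W'\in\mathcal G$, then $|\rho_i|\le(2/s)|\langle e_i,W'u_i\rangle|$. Given $W\in\mathcal G$, the vector $(\langle e_i,W'u_i\rangle)_i$ is Gaussian and obeys the same variance and covariance bounds as $\mu$. Finally, $\E[W'\mid W]=W\sigma^2U^TU(I+\sigma^2U^TU)^{-1}$. So its means are at most $\|W\|_2\,\sigma^2\|U\|_2^2\,|u_i|=O(\lambda)$ in absolute value.
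\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Lower bounds in Theorems~\ref{thm:main} and~\ref{thm:stairs}]
For $A=\mathrm{diag}(\gamma,0,\dots,0)$, we have $Q_A\ge(1+\gamma)^{-1/2}P$. Under the hypothesis of Theorem~\ref{thm:main}(a), this alternative is itself null, so no test exists.

A level-robust test would separate the two ensembles in either hard family with advantage at least $1/3-o(1)$. Proposition~\ref{prop:first} therefore gives the lower bounds in Theorem~\ref{thm:main}(b) and (c), and in Theorem~\ref{thm:stairs} for $j=1$. For $j\ge2$, use continuity to choose $s>\gamma/\sqrt2$ with $\beta<\kappa_{j-1}(s)$. Proposition~\ref{prop:second} shows that $n^*_\eta/d^{4j/(2j+1)}$ cannot tend to zero along any subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Use the alternative $v=Wu+\xi$ with $s=\gamma$, and let $\mathsf Q$ be the law of $n=o(p^2)$ samples, averaged over $W$. Given $U$, the columns of $V$ are i.i.d.\ $\normal(0,I+\sigma^2UU^T)$. Since $t-\log(1+t)\le t^2/2$ for $t\ge0$,
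\[
\mathrm{KL}(\mathsf Q\,\|\,P^n)\le\frac{p\sigma^4}4\,\E\|UU^T\|_F^2=\frac{\gamma^4n(n+p+1)}{4p^2}=o(n).
\]
Marton's inequality~\cite{Mar86} gives a coupling of $\mathsf Q$ with the product measure $P^n$ in which the expected number of differing samples is at most $\sqrt{n\,\mathrm{KL}(\mathsf Q\|P^n)/2}=o(n)$. The adversary follows this coupling whenever it requires at most $\eps n$ replacements. The resulting sample has a law within $o(1)$ of $\mathsf Q$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:stairs} does not cover the thresholds $1-\eps=\kappa_j(\gamma/\sqrt2)$ themselves. By monotonicity in $\eps$, the sample complexity there lies between those of the two adjacent steps. We have also kept $\eps$ and $\gamma$ fixed as $d$ grows, and we do not claim that the rate in Theorem~\ref{thm:main}(c) persists when $\eps$ is polynomially small in $d$.
\end{remark}

\end{document}
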